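# Optimal Regret for Contextual Bandits with Multiple Loss Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits with loss predictors model a learner that sees $M$ cheap forecasts of the loss vector before acting, the best of which has total squared error $\mathcal E$. For horizon $T$, Wei, Luo and Agarwal (2020) proved a regret lower bound of order $\sqrt{\mathcal E}T^{1/4}+M$ and an upper bound of order $\sqrt{M\mathcal E}T^{1/4}+M$. We close this gap. Our template, AuditCB, takes from active learning with weak labelers the idea of evaluating cheap information only where there is disagreement, at an adaptively chosen precision. It spends $\tilde O(M)$ rounds on evaluation and, without knowing $\mathcal E$, supplies a single predictor of error $O(\mathcal E+1/T)$ on all other rounds. We use it to determine the minimax regret up to logarithmic factors, including its dependence on the numbers of actions and policies. For unknown $\mathcal E$ we determine the whole trade-off between the regret under good and bad predictions, which is new even for one predictor. For i.i.d. data and large policy classes, both results hold with oracle-efficient algorithms.

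## 1 Introduction

A contextual bandit algorithm aims to compete with the best of $N$ policies while observing the loss of only one of $K$ actions per round. Over $T$ rounds the optimal worst-case regret is $\tilde\Theta(\sqrt{KT})$ (Auer et al., 2002). Here we consider a learner that also receives forecasts of the losses, for instance from several models trained on other tasks, and does not know which of them to trust.

Wei et al. (2020) gave the first guarantees for this problem. Suppress $K$ and $\ln N$, and suppose the best predictor is known to have error at most $V\le\sqrt T$. For one predictor they showed that the optimal regret is $\sqrt V T^{1/4}$. For $M\le\sqrt T$ predictors they proved a lower bound of $\sqrt VT^{1/4}+M$. Their upper bounds are $\sqrt{MV}T^{1/4}+M$ for adversarial data and $M^{2/3}(VT)^{1/3}$ for an oracle-efficient algorithm on i.i.d. data.

Two questions remain. First, does $M$ multiply the error or only add to the regret? Jia et al. (2024) note that tight bounds are known only for one predictor, and we know of no later improvement. Second, what is achievable when the error is unknown? Wei et al. showed that the known-error rate is then impossible and obtained $\sqrt{\mathcal E}T^{1/3}$ for one predictor. They gave no such guarantee for several.

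We answer both using an idea from the active learner WL-AC of Chen et al. (2022). That algorithm buys a few true labels to evaluate a weak labeler before using it in a doubly robust estimator. The evaluation is confined to a disagreement region, and a doubling rule decides its precision. We treat each loss predictor as a weak labeler, and a round sacrificed to test predictors as a label query.

Our results are as follows. **(1)** With $O(M\ln^2(MT))$ sacrificed rounds, $M$ predictors can be merged into one that is within a constant factor of the best (Section 4.1). **(2)** The cost of $M$ is therefore additive, and for $N\ge\sqrt{KT}$ and $V\ge1$ the minimax regret is

$$\tilde\Theta\Big(\min\big\{\sqrt{KT},\ M+\sqrt V(KT)^{1/4}\big\}\Big).$$

We also determine it for smaller $N$ (Section 4.2). **(3)** For unknown error, the optimal guarantees form an explicit one-parameter family (Section 4.3). **(4)** On i.i.d. data this family is attained with an optimization oracle (Section 4.4). Further related work is in Appendix A.

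## 2 Preliminaries

The learner is given a class $\Pi$ of $N$ policies, repetitions allowed, each mapping contexts to one of $K$ actions. Put

$$\lambda=\ln(2NT^2),\qquad G=\sqrt{KT\lambda}.$$

We assume throughout that $2\le K\le N$ and $K\lambda\le T$, so $K\lambda\le G\le T$.

**Loss predictors.** Round $t$ consists of a context $x_t$, a loss vector $\ell_t\in[0,1]^K$ and predictions $m_t^1,\dots,m_t^M\in[0,1]^K$. In the *adversarial* setting the rounds form an arbitrary sequence fixed before play. In the *i.i.d.* setting they are drawn independently from one unknown distribution. The error of the best predictor is

$$\mathcal E=\min_i\mathcal E_i,\qquad \mathcal E_i=\mathbb E\sum_{t}\|\ell_t-m_t^i\|_\infty^2 .$$

**Protocol and goal.** The learner sees $x_t$ and the predictions, plays $a_t$, and observes $\ell_t(a_t)$. It minimizes

$$\mathrm{Reg}=\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).$$

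In either setting, $R^*(V)$ denotes the minimax regret over environments with $\mathcal E\le V$, for the worst class $\Pi$.

**Baselines without predictors.** Exp4 has regret $O(\sqrt{KT\ln N})$ (Auer et al., 2002). On i.i.d. data we also use ILOVETOCONBANDITS, abbreviated ILTCB (Agarwal et al., 2014). Given $\delta$, for each $t$, with probability $1-\delta$ its loss over $t$ rounds exceeds that of the policy of least expected loss by

$$O\big(\sqrt{Kt\ln(tN/\delta)}+K\ln(tN/\delta)\big).$$

It makes $\tilde O(\sqrt{KT})$ calls to an oracle that minimizes a given empirical cost over $\Pi$.

**Other notations.** The symbols $\lesssim,\gtrsim$ hide universal constants. Tildes hide powers of $\ln(KTMN)$. We write $\mathbb E_t$ for expectation given the history before round $t$. A round is *void* if all its losses and predictions are zero.

## 3 AuditCB: A Template for Bandits with Multiple Predictors

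AuditCB wraps any base learner designed for one predictor. Each round is either *passed* to the base learner or used for an *audit*, in which one predictor challenges another.

> **Algorithm 1: AuditCB**
>
> **Initialization.** Set $L=\lceil 8\ln(4T^2(M+T+1))\rceil$ and $\theta^\circ=1/(8LT)$. Give each predictor $i$ capital $c_i=1$ and tolerance $\theta_i=\theta^\circ$.
>
> **For** $t=1,\dots,T$:
>
> *Phase 1: audit probability assignment*
>
> 1. Let $w$ be the probability vector with $w_j\propto c_j/\theta_j$. Let $D_{ij}=\|m_t^i-m_t^j\|_\infty$, attained at the action $a_{ij}=a_{ji}$. Set $Z=1+\sum_{i,j}w_jD_{ij}^2/\theta_i$.
> 2. Pass with probability $1/Z$. Audit with challenger $i$ and opponent $j$ with probability $w_jD_{ij}^2/(\theta_iZ)$.
>
> *Phase 2: action*
>
> 3. On a pass, let the base learner play the round with the predictor $\bar m_t=\sum_jw_jm_t^j$.
> 4. On an audit, play $a_{ij}$. Set $y_{ij}=1$ if $i$ predicted the observed loss more closely than $j$, and $y_{ij}=-1$ if less closely. The smaller index wins ties.
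>
> *Phase 3: updates after an audit*
>
> 5. Multiply $c_i$ by $1+y_{ij}/2$.
> 6. If this was the $L$-th challenge by $i$ at its current tolerance, double $\theta_i$ and reset $c_i=1$.

Three ideas drive the design.

**❶ Evaluation localized by disagreement.** A predictor challenges with odds proportional to its weighted squared disagreement with the others. Its expected disagreement on passed rounds therefore equals its expected number of challenges, each weighted by the current tolerance. Only the challenger's capital changes, so an accurate predictor cannot lose capital through the challenges of others. The weights $w$ make the audit a fair game for the total capital.

**❷ Doubling of the evaluation scale.** Every predictor gets $L$ challenges per tolerance level, which bounds the number of audits. Once $\theta_i\ge64\mathcal E_i/L$, predictor $i$ is unlikely to lose many challenges. It is also unlikely to win many, since the game is fair. So its tolerance stops growing at the right scale, although $\mathcal E_i$ is never estimated.

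**❸ Shifted estimators at several scales.** For unknown error we use a base learner called SCALE (Appendix D). It competes with each policy at each level $\sigma$ of distrust in the predictor. At level $\sigma$ it discards actions whose predicted gap exceeds $\sigma$, clips the prediction residual, and uses a shifted doubly robust estimator. It also evaluates the predictor on the actions it plays, and drops the smallest level when the residuals contradict it.

### 3.1 Oracle-efficient extension

The audits cost $O(M^2K)$ time per round and do not involve $\Pi$. However, passed rounds are not identically distributed even on i.i.d. data, so ILTCB cannot be applied to them directly. We restore the i.i.d. property by freezing a random past state of the auditor over blocks of doubling length. Inside a block, one copy of ILTCB runs at each scale. The details are in Appendix F.

## 4 Theoretical guarantees

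### 4.1 Guarantees of the predictor evaluation

Let $A=M\big(1+L\lceil\log_2(8LT^2)\rceil\big)=O(M\ln^2(MT))$.

**Theorem 4.1 (Merging predictors).** *On any fixed sequence of at most $T$ rounds, AuditCB makes at most $A$ audits in expectation, and for every $i$,*

$$\mathbb E\sum_{t\text{ passed}}\|\ell_t-\bar m_t\|_\infty^2\le514\,\mathcal E_i+1/T .$$

**Corollary 4.1.** *Suppose the base learner has regret at most $\Psi(\mathcal E)$ on every fixed single-predictor sequence, with $\Psi$ concave and nondecreasing. Then in both settings AuditCB has $\mathrm{Reg}\le A+\Psi(514\mathcal E+1/T)$.*

### 4.2 Minimax regret with known error

**Theorem 4.2 (Minimax regret).** *Let $n=\min\{N,\sqrt{KT}\}$ and $\bar n=\min\{N\lambda,G\}\le\lambda n$. In both settings, for all $M\ge1$ and $V\in[1/T,T]$,*

$$R^*(V)\gtrsim\sqrt{KV}+\min\big\{n,\ M-1+\sqrt{nV}\big\},$$

$$R^*(V)\lesssim\sqrt{KV\ln N}+\min\big\{\bar n+\ln M,\ (M-1)\ln^2(MT)+\sqrt{\bar nV}\big\}.$$

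*If $N\ge KT$ and $d=\lfloor\ln N/\ln(KT)\rfloor$, then also $R^*(V)\gtrsim\min\{\sqrt{dKT},\sqrt V(dKT)^{1/4}\}$.*

**Discussion.** The first two bounds agree up to logarithmic factors. The third covers exponentially large classes: when $N\ge KT$ and $M\le\sqrt{KT}$, the remaining gap is a power of $\ln(KT)$ alone.

**Comparison with Wei et al. (2020).** Their adversarial algorithm improves on $\sqrt T$ only when $MV\ll\sqrt T$. By Theorem 4.2 it suffices that $M\ll\sqrt T$ and $V\ll\sqrt T$ separately. For example, at $M=V=T^{1/4}$ the best known regret drops from $T^{1/2}$ to the optimal $T^{3/8}$. They also raise the possibility of weakening the condition $N=\Theta(\sqrt{KT})$ in their single-predictor lower bound. Theorem 4.2 shows that it cannot be weakened by more than logarithmic factors.

### 4.3 Optimal trade-off with unknown error

For $B\in[1,\sqrt{KT}]$ define

$$F_B(V)=B+\min\Big\{\Big(\frac{V^2KT}{B}\Big)^{1/3},\ \frac{KT}{B},\ \sqrt{VT}\Big\}.$$

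Let $\bar F_B\le\lambda F_B$ be the same expression with $KT$ replaced by $G^2$. The parameter $B$ is the regret one accepts when some predictor is perfect.

**Theorem 4.3 (Adaptivity frontier).** *The following hold in both settings.*

*(a) For each $B\in[1,\sqrt{KT}]$, AuditCB with base learner SCALE$(B)$ satisfies, on every environment,*

$$\mathrm{Reg}\lesssim M\ln^2(MT)+\bar F_B(\mathcal E).$$

*(b) If $N\ge\sqrt{KT}$, there is a class $\Pi$ with the following property. Take any algorithm, and let $R(V)$ be its worst regret over environments with $\mathcal E\le V$. Then some $B\in[1,\sqrt{KT}]$ with $B\gtrsim\min\{M,\sqrt{KT}\}$ satisfies*

$$1+R(V)\gtrsim F_B(V)\qquad\text{for all }V\in[0,T].$$

Up to logarithmic factors, the optimal guarantees are thus the curves $F_B$ with $\min\{M,\sqrt{KT}\}\le B\le\sqrt{KT}$. Exp4 attains the endpoint $B=\sqrt{KT}$. The number of predictors only limits how small $B$ can be.

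**Comparison with Wei et al. (2020).** Their adaptive bound $\sqrt{\mathcal E}T^{1/3}$ holds for one predictor. It beats $\sqrt T$ for $\mathcal E\ll T^{1/3}$ and is $T^{5/6}$ in the worst case. Taking $B=T^{1/3}$ above gives

$$T^{1/3}+\min\{\mathcal E^{2/3}T^{2/9},\,T^{2/3}\}$$

for up to $T^{1/3}$ predictors. This beats $\sqrt T$ for $\mathcal E\ll T^{5/12}$ and is $T^{2/3}$ in the worst case.

### 4.4 Oracle-efficient guarantees

**Theorem 4.4.** *In the i.i.d. setting, for each $B\in[1,\sqrt{KT}]$, there is an algorithm that does not know $\mathcal E$, makes $\tilde O(\sqrt{KT})$ oracle calls, otherwise runs in time $\mathrm{poly}(T,K,M,\ln N)$, and satisfies*

$$\mathrm{Reg}\lesssim\lambda A+\lambda^2(B+\lambda)+\bar F_B(\mathcal E)=\tilde O\big(M+F_B(\mathcal E)\big).$$

If $\mathcal E\le V$ is known and $1\le V\le\sqrt{KT}$, the choice $B=\sqrt V(KT)^{1/4}$ gives regret $\tilde O(M+\sqrt V(KT)^{1/4})$. The better of this algorithm and plain ILTCB is therefore minimax optimal, up to logarithms, for $N\ge\sqrt{KT}$ and $V\ge1$.

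## 5 Conclusions

Evaluating predictors where they disagree, with a doubling budget, reduces $M$ loss predictors to one at an additive cost of $\tilde O(M)$. This yields the minimax regret and, for large policy classes, the optimal guarantees under unknown error.

Several questions remain. The logarithmic factors are not tight, and in Theorem 4.3 they include $\ln N$. Our bounds are in expectation and assume an oblivious adversary. It would also be useful to replace $M$ by a dimension when the predictors form a structured family.

## Appendix A: Related works

The closest work is Wei et al. (2020). We use their action remapping and their shift by the smallest predicted loss, and our hard instances are of the type they introduced. Their lower bound is essentially the case $N\approx\sqrt{KT}$ of the first bound in Theorem 4.2. Chen et al. (2022) took the doubly robust estimator from them and added the localized evaluation that we build on.

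Querying according to loss disagreement goes back at least to Beygelzimer et al. (2009). Jia et al. (2024) use disagreement checks at an additive cost in contextual bandits. That result assumes a function class containing the true mean reward, together with revealed variances. We assume neither, and our prediction errors may be adversarial. The pairwise tests resemble Scheffé tournaments (Devroye and Lugosi, 2001). The antisymmetry argument is familiar from dueling bandits (Dudík et al., 2015), and weighting capital by a learning rate follows Gaillard et al. (2014).

Our base learners use the weighted entropy of Bubeck et al. (2017) and the entropy-plus-barrier regularizer of Bubeck et al. (2018). They also use optimistic updates and learned predictors (Rakhlin and Sridharan, 2013; Wei and Luo, 2018). Combining bandit algorithms through biased confidence indices appears in Cutkosky et al. (2020). Trade-offs of the form $B$ versus $T/B$ were found for other problems by Lattimore (2015) and Marinov and Zimmert (2021).

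## Appendix B: Notations for analysis

Consider a round with one predictor $m$, and drop the index $t$.

- $b$ is an action minimizing $m$, and $g(a)=m(a)-m(b)$ is the predicted gap.
- $r=\ell-m$ is the residual, and $e=\|r\|_\infty$.
- $u(a)=\ell(a)-m(b)=g(a)+r(a)$ is the shifted loss. Regret is the same for $u$ as for $\ell$.
- For $\sigma\in(0,1]$, let $\phi^\sigma(a)=a$ if $g(a)\le\sigma$, and $\phi^\sigma(a)=b$ otherwise.
- For $0<s\le\sigma$, the surrogate loss is
$$f^{\sigma,s}(a)=g(\phi^\sigma(a))+\mathrm{clip}_{[-\sigma,s]}\big(r(\phi^\sigma(a))\big)\in[-\sigma,2\sigma].$$
 It is observed by playing $\phi^\sigma(a)$.
- For $\sigma<1$, let $\beta^\sigma=(2e-\sigma)_+$ and $\Gamma_\sigma(V)=\min\{V/\sigma,2\sqrt{VT}\}$. Let $\beta^1=\Gamma_1=0$.
- Given $B$, let $s_0$ be the smallest integer power of two that is at least $B/G$, and let $\mathcal S=\{s_0,2s_0,\dots,1\}$. Then $B\le s_0G\le2B$, $s_0\ge1/T$ and $|\mathcal S|\le\lambda$.

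**Lemma B.1.** *For every action $a$,*

$$u(\phi^\sigma(a))-\big(r(\phi^\sigma(a))-s\big)_+\ \le\ f^{\sigma,s}(a)\ \le\ u(a)+\beta^\sigma .$$

*Moreover $(e-\sigma)_+\le\beta^\sigma\le\min\{e^2/\sigma,2e\}$, and hence $\sum_t\beta_t^\sigma\le\Gamma_\sigma(\sum_te_t^2)$.*

*Proof.* Clipping lowers a residual $r$ by at most $(r-s)_+$, which gives the left inequality. If $\phi^\sigma(a)=a$, clipping raises it by at most $(e-\sigma)_+\le\beta^\sigma$. Otherwise $\sigma<g(a)\le1$, $f^{\sigma,s}(a)\le e$ and $u(a)\ge\sigma-e$. This gives the right inequality. The rest follows from $e\le1$, $(e-\sigma)^2\ge0$ and Cauchy–Schwarz. ∎

## Appendix C: Predictor evaluation and its analysis

Fix the sequence and a predictor $i$, and write $e_t=\|\ell_t-m^i_t\|_\infty$. Let $\theta^*$ be the smallest value $2^k\theta^\circ$, $k\ge0$, that is at least $64\mathcal E_i/L$. Then $\theta^*\le\theta^\circ+128\mathcal E_i/L$. Let $H$ be the event that $i$ completes $L$ challenges at tolerance $\theta^*$.

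**Lemma C.1 (Capital stays small).** *For any $v>0$, the probability that some capital ever reaches $v$ is at most $(M+T)/v$.*

*Proof.* Given the past, the outcome $y_{jk}$ is determined for every pair $j\ne k$, and $y_{jk}=-y_{kj}$. Let $C=\sum_jc_j/\theta_j$. The expected change of the total capital in step 5 is

$$\sum_{j\ne k}\frac{w_kD_{jk}^2}{\theta_jZ}\cdot\frac{c_jy_{jk}}2=\frac{C}{2Z}\sum_{j\ne k}w_jw_kD_{jk}^2\,y_{jk}=0 .$$

Step 6 adds at most $1$. Let $W_t$ be the total capital in round $t$ after step 5 and before step 6, with $W_0=M$. Then $W_t+T-t$ is a nonnegative supermartingale, and Ville's maximal inequality applies. ∎

**Lemma C.2 (The tolerance stops growing).** $\Pr(H)\le1/(4T^2)$.

*Proof.* If $i$ loses to $j$ in round $t$, both predictions are within $e_t$ of the observed loss, so $D_{ij}\le2e_t$. Let $Y$ count the challenges that $i$ loses at tolerance $\theta^*$. Given the past, round $t$ adds to $Y$ with probability at most $4e_t^2/\theta^*$. These deterministic bounds sum to at most $L/16$. Hence

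$$\mathbb E\exp(Y)\le\prod_t\big(1+8e_t^2/\theta^*\big)\le\exp(L/8),$$

and $\Pr(Y\ge L/4)\le\exp(-L/8)$.

Predictor $i$ enters each tolerance level with capital $1$. If $H$ holds and $Y<L/4$, its capital therefore reaches

$$(3/2)^{3L/4}(1/2)^{L/4}=(27/16)^{L/4}\ge\exp(L/8).$$

By Lemma C.1, $\Pr(H)\le(1+M+T)\exp(-L/8)\le1/(4T^2)$. ∎

**Proof of Theorem 4.1.** A predictor makes at most $L$ challenges at each of the $\lceil\log_2(8LT^2)\rceil$ tolerances below $T$. At larger tolerances it challenges with probability at most $1/T$ per round. This bounds the expected number of audits by $A$.

For the error, convexity and step 2 give

$$\mathbb E_t\big[\mathbf 1\{\text{pass}\}\|m_t^i-\bar m_t\|_\infty^2\big]\le\frac1Z\sum_jw_jD_{ij}^2=\mathbb E_t\big[\theta_i\mathbf 1\{i\text{ challenges}\}\big],$$

where $\theta_i$ is the tolerance at the start of round $t$. Sum this up to the round in which $H$ occurs, or to the end if it does not. This is a stopping time. Up to it, the variables inside the right-hand expectation sum to at most $L(\theta^\circ+2\theta^\circ+\dots+\theta^*)\le2L\theta^*$. Later rounds contribute at most $T\Pr(H)$ to the left side. Thus

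$$\mathbb E\sum_{t\text{ passed}}\|m_t^i-\bar m_t\|_\infty^2\le2L\theta^*+\frac1{4T}\le256\,\mathcal E_i+\frac1{2T}.$$

Finally use $\|\ell_t-\bar m_t\|_\infty^2\le2e_t^2+2\|m_t^i-\bar m_t\|_\infty^2$. ∎

**Proof of Corollary 4.1.** The auditor never uses the base learner's actions or observations. Conditional on the sequence and the auditor's coins, the base learner therefore faces a fixed sequence. Pad it to length $T$ with void rounds. Its regret to any fixed policy is at most $\Psi$ of the error of this sequence. Each audit costs at most $1$. Take expectations, and apply Jensen's inequality and Theorem 4.1. ∎

## Appendix D: Unknown error and its analysis

> **Algorithm 2: SCALE$(B)$**
>
> The algorithm runs in blocks. Each block has a floor $s$, initially $s_0$.
>
> 1. The experts of the block are the pairs $(\pi,\sigma)$ with $\sigma\in\{s,2s,\dots,1\}$. Set $\eta_\sigma=s\lambda/(G\sigma^2)$, and start from the distribution $Q_1(\pi,\sigma)\propto\sigma^{-2}$.
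> 2. In each round, draw $(\pi,\sigma)\sim Q_t$ and play $a_t=\phi_t^\sigma(\pi(x_t))$. Let $p_t$ be the law of $a_t$.
> 3. For every expert, form the unbiased estimate
> $$z_t(\pi,\sigma)=\big(f_t^{\sigma,s}(\pi(x_t))+\sigma\big)\frac{\mathbf 1\{\phi_t^\sigma(\pi(x_t))=a_t\}}{p_t(a_t)}-\sigma .$$
> 4. Update as in Lemma H.1, with $o_t=0$ and $\psi(Q)=\sum_{\pi,\sigma}\eta_\sigma^{-1}Q(\pi,\sigma)\ln Q(\pi,\sigma)$.
> 5. Once the block's sum of $(r_t(a_t)-s)_+$ exceeds $sG$, start a new block with floor $2s$.

**Lemma D.1 (Regret within a block).** *Fix a sequence, a policy $\pi$ and $\sigma\in\mathcal S$. Conditional on the history at the start of a block with floor $s$,*

$$\mathbb E\sum_{t\in\text{block}}\big(u_t(a_t)-u_t(\pi(x_t))-\beta_t^\sigma\big)\le\sigma^2G/s+14sG .$$

*Proof.* First let $\sigma\ge s$. We have $Q_1(\pi,\sigma)=(s/\sigma)^2/(N\zeta)$ with $\zeta\in[1,4/3]$, so $\ln(1/Q_1(\pi,\sigma))\le\lambda$. For the point mass $U$ at $(\pi,\sigma)$,

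$$D_\psi(U,Q_1)\le\frac\lambda{\eta_\sigma}+\sum_{\pi',\sigma'}\frac{Q_1(\pi',\sigma')}{\eta_{\sigma'}}\le\frac{\sigma^2G}s+\frac{|\mathcal S|sG}\lambda\le\frac{\sigma^2G}s+sG .$$

Every expert satisfies $\eta_{\sigma'}z_t(\pi',\sigma')\ge-\lambda/G\ge-1$. By Lemma H.2(a), the conditional expectation of the stability term of round $t$ is at most

$$\sum_{\pi',\sigma'}Q_t(\pi',\sigma')\,\eta_{\sigma'}\sigma'^2\Big(\frac{9}{p_t(\phi_t^{\sigma'}(\pi'(x_t)))}+1\Big)\le\frac{s\lambda}G(9K+1)\le\frac{10sG}T .$$

Whether round $t$ belongs to the block is determined before that round. So Lemma H.1 bounds the expected surrogate regret to $(\pi,\sigma)$ by $\sigma^2G/s+11sG$.

Now apply Lemma B.1, using the left inequality for the sampled expert and the right one for $(\pi,\sigma)$. The block's sum of $(r_t(a_t)-s)_+$ is at most $sG+1\le2sG$. This proves the claim with $13$ in place of $14$.

If $\sigma<s$, use this bound at scale $s$ together with $\beta_t^s\le\beta_t^\sigma$. ∎

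**Proof of Theorem 4.3(a).** Consider SCALE on a fixed single-predictor sequence. By Lemma B.1, step 5 can end a block only if $s<1$ and $sG<\mathcal E/s$. So every floor is at most $\max\{s_0,\min\{1,2\sqrt{\mathcal E/G}\}\}$. The floors are geometric, and summing Lemma D.1 gives, for every $\sigma\in\mathcal S$,

$$\mathrm{Reg}\lesssim B+\min\{G,\sqrt{\mathcal EG}\}+\sigma^2G^2/B+\Gamma_\sigma(\mathcal E).$$

The second term is at most $\bar F_B(\mathcal E)$, because $G\le G^2/B$, $\sqrt{\mathcal EG}\le\sqrt{\mathcal ET}$, and

$$\sqrt{\mathcal EG}=B^{1/4}\big((\mathcal E^2G^2/B)^{1/3}\big)^{3/4}\le B+(\mathcal E^2G^2/B)^{1/3}.$$

Lemma H.3(a) now gives $\mathrm{Reg}\lesssim\bar F_B(\mathcal E)$ for one predictor. Since $\bar F_B$ is concave and nondecreasing, Corollary 4.1 and Lemma H.3(b) finish the proof. ∎

## Appendix E: Known error and its analysis

Small policy classes need one more learner.

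**Lemma E.1.** *For each $\eta>0$ there is an algorithm for $M$ predictors with*

$$\mathrm{Reg}\le1+2N\ln T+2\ln M+\eta^{-1}\ln N+\eta K\mathcal E .$$

*Proof.* Run the update of Lemma H.1 over $\Pi$ from the uniform distribution, with

$$\psi(Q)=\eta^{-1}\sum_\pi Q(\pi)\ln Q(\pi)-2\sum_\pi\ln Q(\pi).$$

Play $a_t=\pi(x_t)$ for $\pi\sim Q_t$. Let $p_t$ be the law of $a_t$, and let $\omega_t=\min\{1,\eta/p_t(a_t)\}$. Let $\tilde m_t$ be the average of the predictions $m_t^i$ with weights proportional to

$$\exp\Big(-\tfrac12\sum_{t'<t}\omega_{t'}\big(\ell_{t'}(a_{t'})-m^i_{t'}(a_{t'})\big)^2\Big).$$

With $\rho_t=\ell_t(a_t)-\tilde m_t(a_t)$, set

$$o_t(\pi)=\tilde m_t(\pi(x_t)),\qquad z_t(\pi)=\rho_t\mathbf 1\{\pi(x_t)=a_t\}/p_t(a_t).$$

Then $o_t+z_t$ is the doubly robust estimator of the policies' losses, and it is unbiased.

The divergence $D_\psi$ is a sum of two nonnegative divergences, so either may be dropped from the stability term. Since $|Q_t(\pi)z_t(\pi)|\le1$, Lemma H.2(b) bounds that term by $\rho_t^2$. If $p_t(a_t)\ge\eta$, Lemma H.2(a) bounds it by $\eta\rho_t^2/p_t(a_t)$. It is therefore at most $\omega_t\rho_t^2$.

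For $\omega,\ell\in[0,1]$, the map $y\mapsto\exp(-\omega(\ell-y)^2/2)$ is concave on $[0,1]$. So round $t$ multiplies the total weight of the predictors by at most $\exp(-\omega_t\rho_t^2/2)$. Comparing with the final weight of predictor $i$ gives

$$\sum_t\omega_t\rho_t^2\le2\ln M+\sum_t\omega_t\|\ell_t-m_t^i\|_\infty^2 .$$

The mean of $\omega_t$ over the draw of $a_t$ is at most $\eta K$.

Finally, let $U$ mix the point mass at $\pi$ with weight $1/T$ on the uniform distribution. Its total loss exceeds that of $\pi$ by at most $1$. Its divergence from the uniform distribution is at most $\eta^{-1}\ln N+2N\ln T$. Lemma H.1 gives the claim. ∎

**Proof of the upper bound in Theorem 4.2.** If $\bar n=G$, use Exp4. Otherwise use Lemma E.1 with $\eta=\sqrt{\ln N/(KV)}$. In both cases the regret is $O(\sqrt{KV\ln N}+\bar n+\ln M)$. This proves the theorem when $V>\bar n$, and the first branch of the minimum in general.

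Let $V\le\bar n$ and $\sigma=\sqrt{V/\bar n}$. Either Exp4, or Lemma E.1 with $\eta=1/K$, is a single-predictor algorithm with regret $O(\bar n+\mathcal E)$. Run it on the losses $(f_t^{\sigma,\sigma}+\sigma)/(3\sigma)$ with the predictor $(g_t\circ\phi_t^\sigma+\sigma)/(3\sigma)$. When it chooses $a$, play $\phi_t^\sigma(a)$.

These vectors lie in $[0,1]^K$, and the new predictor has error at most $\mathcal E/(9\sigma^2)$. By Lemma B.1, the true regret is at most $3\sigma$ times the regret on these losses, plus $2\sum_t\beta_t^\sigma$. This is $O(\sigma\bar n+\mathcal E/\sigma)$. For $M=1$ we get $O(\sqrt{\bar nV})$. For $M\ge2$, Corollary 4.1 and $V\ge1/T$ give $A+O(\sqrt{\bar nV})$. ∎

## Appendix F: Oracle-efficient version and its analysis

### F.1 One predictor

The learner CREDIT keeps one copy of ILTCB, with $\delta=T^{-3}$, for each $\sigma\in\mathcal S$. Copy $\sigma$ receives the losses $(f^{\sigma,\sigma}+\sigma)/(3\sigma)$, and its actions are played through $\phi^\sigma$. The policy class and its oracle are unchanged.

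Let $t_\sigma$ be the number of rounds played by copy $\sigma$, and let $S_\sigma$ be the sum of $u_t(a_t)$ over them. Before seeing a round, CREDIT assigns it to the copy with the smallest index

$$(S_\sigma-B-2\lambda)/t_\sigma,$$

where the index is $-\infty$ if $t_\sigma=0$.

**Lemma F.1.** *On $T'\le T$ i.i.d. rounds, for every $\sigma\in\mathcal S$, CREDIT has*

$$\mathrm{Reg}\lesssim\lambda(B+\lambda)+T'\big(\mathbb E\beta^\sigma+\sigma^2K\lambda/B\big).$$

*Proof.* A copy is selected before its round is drawn, so we may give each copy its own i.i.d. stream. Let $\mu=\min_\pi\mathbb E\,u(\pi(x))$. For a fixed $k\le T$, each of the following statements about the first $k$ rounds of copy $\sigma$ fails with probability at most $\delta$.

- Its surrogate loss exceeds that of the policy of least expected surrogate loss by $O(\sigma\sqrt{Kk\lambda})$. This is the ILTCB guarantee combined with the trivial bound $3\sigma k$.
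- That policy's surrogate loss is at most $k(\mu+\mathbb E\beta^\sigma)+O(\sigma\sqrt{k\lambda})$, by Hoeffding's inequality and Lemma B.1.
- The variables $(e-\sigma)_+\in[0,1]$ sum to at most $2k\,\mathbb E\beta^\sigma+2\lambda$, by a Chernoff bound.

By Lemma B.1, with probability at least $1-3/T^2$ we have at all times, for a universal constant $C$,

$$S_\sigma\le t_\sigma(\mu+3\mathbb E\beta^\sigma)+C\sigma\sqrt{Kt_\sigma\lambda}+2\lambda\le t_\sigma(\mu+\kappa)+B+2\lambda,$$

where $\kappa=3\mathbb E\beta^\sigma+C^2\sigma^2K\lambda/B$. On this event the selected copy always has index at most $\mu+\kappa$.

Apply this at the last selection of each copy $\sigma'$, and use $|u|\le1$ for its last round. At the end, $S_{\sigma'}\le t_{\sigma'}(\mu+\kappa)+B+2\lambda+2$. Sum over the at most $\lambda$ copies. The failure event adds $O(1)$. ∎

### F.2 Proof of Theorem 4.4

Group the rounds into consecutive pairs. A leftover round costs at most $1$. The auditor of Algorithm 1 runs on the first round of each pair. Block $k\ge0$ consists of the pairs numbered $2^k,\dots,2^{k+1}-1$, and contains $T_k\le2^k$ pairs. There are at most $\lambda$ blocks, and $\sum_k2^k\le T$.

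At the start of block $k$, draw $\xi$ uniformly from the auditor's states at the beginning of pairs $1,\dots,2^k$. To *filter* a round, compute $Z$ and $\bar m$ from $\xi$ and the round's predictions. Output $(x,\ell,\bar m)$ with probability $1/Z$, and a void round with context $x$ otherwise.

Run a fresh CREDIT on the filtered second rounds of the block. On a first round, play the audit action if there is one. Otherwise play what CREDIT would play on the filtered round, without updating it.

Given $\xi$, the filtered second rounds are i.i.d. The auditor's state at the start of a pair is independent of that pair. So Theorem 4.1, applied to its first $2^k$ rounds, gives

$$2^k\Pr(\text{the filter voids a round})\le A,\qquad 2^k\,\mathbb E e^2\le514\cdot2^k\mathcal E/T+1/T .$$

Here $e$ is the error of a filtered round, and both statements average over $\xi$. The total expected squared error seen by CREDIT over all blocks is thus at most $\mathcal E'=514\mathcal E+\lambda/T$.

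Each voided round costs at most $1$. By Lemmas F.1 and B.1, for every $\sigma\in\mathcal S$ the regret on second rounds is

$$O\big(\lambda A+\lambda^2(B+\lambda)+\sigma^2G^2/B+\Gamma_\sigma(\mathcal E')\big).$$

If audits are ignored, both rounds of a pair have the same expected regret, since both are independent of $\xi$ and of CREDIT's current state. Audits add at most $A$. Lemma H.3 completes the regret bound. At most $\lambda^2$ copies of ILTCB are run, which gives the computational claims. ∎

## Appendix G: Lower bounds and their analysis

### G.1 Hard instances

Name the actions $0,\dots,K-1$. List the pairs $(x,a)$ with $x\in\{1,2,\dots\}$ and $a\ne0$ lexicographically, and call them *needles*. The class $\Pi$ contains the policy that always plays $0$. For each of the first $N-1$ needles $(x,a)$, it also contains the policy that plays $a$ at $x$ and $0$ elsewhere.

Take $\Delta\in(0,1/2]$ and positive integers $q,\tau$ with

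$$q\le N-1,\qquad\tau\le T,\qquad q\tau\le KT/4.\tag{1}$$

The first $q$ needles use $h=\lceil q/(K-1)\rceil$ contexts. Either $h=1$ or $h\le4q/K$, so $h\tau\le T$. Each of these contexts appears exactly $\tau$ times in the adversarial setting, and with probability $\tau/T$ per round in the i.i.d. setting. All other rounds are void and carry a separate context.

The loss function $\ell^0$ is $\Delta$ for action $0$ and $2\Delta$ for the other actions. For $1\le j\le q$, the function $\ell^j$ equals $\ell^0$, except that needle $j$ has loss $0$. Let $R_j$ be the learner's regret under $\ell^j$. We use two choices of predictors.

- **(I)** All predictors equal $\ell^0$. Then $\mathcal E=0$ under $\ell^0$, and $\mathcal E=4\Delta^2\tau$ under each other $\ell^j$.
- **(II)** If $q\le M-1$, the predictors include $\ell^0,\dots,\ell^q$. Then $\mathcal E=0$ in every case.

**Lemma G.1.** *Under either choice, $R_0\le\Delta q/4$ implies $\frac1q\sum_{j=1}^qR_j\ge\Delta\tau/4$.*

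*Proof.* In each environment some policy is optimal in every round. Let $P_j$ be the probability under $\ell^0$ that needle $j$ is ever played. Then $R_0\ge\Delta\sum_jP_j$, so the $P_j$ average at most $1/4$.

The runs under $\ell^0$ and $\ell^j$ coincide until needle $j$ is played. Its context appears at least $\tau$ times with probability at least $1/2$, because an integer binomial mean is a median. Hence $R_j\ge\Delta\tau(1/2-P_j)$. Average over $j$. ∎

### G.2 Lower bounds of Theorem 4.2

Use (I) with $q=\tau=\lfloor n/2\rfloor$ and $\Delta=\frac12\min\{1,\sqrt{V/\tau}\}$. Lemma G.1 gives

$$R^*(V)\ge\Delta q/4\gtrsim\min\{n,\sqrt{nV}\}.$$

For $M\ge2$, use (II) with $q=\tau=\min\{M-1,\lfloor n/2\rfloor\}$ and $\Delta=1/2$. Every algorithm then has, on some environment with $\mathcal E=0$,

$$\mathrm{Reg}\gtrsim\min\{M-1,n\}.\tag{2}$$

Next, use only context $1$, where the policies realize all $K$ actions. For $K\le T$, every $K$-armed bandit algorithm has regret $\Omega(\sqrt{KT})$ on some instance with i.i.d. Bernoulli losses (Auer et al., 2002). Replace each Bernoulli loss $y$ by $\frac12+\sqrt{V/T}\,(y-\frac12)$, and let all predictions be $\frac12$. The error is $V/4$ on every realization, and the regret is $\Omega(\sqrt{KV})$. Averaging yields a fixed sequence with the same bound. These three bounds together prove the first claim.

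For the last claim, note that $d\le\lambda$, so $T/d\ge K$. Take $d$ copies of (I) on disjoint contexts, with

$$q=\tau=\big\lfloor\tfrac12\sqrt{KT/d}\big\rfloor,\qquad\Delta=\tfrac12\min\big\{1,\sqrt{V/(d\tau)}\big\}.$$

Each copy has $h\tau\le T/d$, so they fit. The product class has $(q+1)^d\le N$ policies, and $\mathcal E\le V$.

Independently in each copy, choose $\ell^0$ with probability $1/2$ and a uniform $\ell^j$ otherwise. Conditional on the choices in the other copies, their rounds can be simulated during void rounds, so Lemma G.1 applies. Each copy thus contributes expected regret at least $\Delta q/8$. The total is $d\Delta q/8\gtrsim\min\{\sqrt{dKT},\sqrt V(dKT)^{1/4}\}$. ∎

### G.3 Proof of Theorem 4.3(b)

Use the class of Section G.1 and set $B=\min\{\sqrt{KT},\max\{1,R(0)\}\}$. By (2) and $B\ge1$, we have $B\gtrsim\min\{M,\sqrt{KT}\}$.

Fix $V$ and write $\Phi=F_B(V)-B$. Since $1+R(V)\ge B$, we may assume $\Phi>800B$. As $\Phi\le KT/B$, this forces $B<\sqrt{KT}$, so $R(0)\le B$. Use (I) with

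$$\Delta=\min\Big\{\frac12,\frac V\Phi\Big\},\qquad q=\Big\lceil\frac{4B}\Delta\Big\rceil,\qquad\tau=\Big\lfloor\frac\Phi{80\Delta}\Big\rfloor .$$

Then $q\le5B/\Delta\le\Phi/(160\Delta)\le\tau$. For either value of $\Delta$, the definition of $\Phi$ gives $\Phi/\Delta\le2T$ and $B\Phi/\Delta^2\le4KT$. Hence $\tau\le T$ and $q\tau\le KT/4$. It follows that $q\le\sqrt{KT}/2\le N-1$, so (1) holds.

The error is at most $4\Delta^2\tau\le\Delta\Phi\le V$. Also $R_0\le R(0)\le B\le\Delta q/4$. Lemma G.1 gives $R(V)\ge\Delta\tau/4\ge\Phi/640$. ∎

## Appendix H: Auxiliary lemmas

The first two lemmas are standard. Let $\psi$ be either of the regularizers above, with Bregman divergence $D_\psi$.

**Lemma H.1 (Optimistic mirror descent).** *Given a starting distribution $Q_1'$, define over the simplex*

$$Q_t=\arg\min_Q\ \langle Q,o_t\rangle+D_\psi(Q,Q'_t),\qquad Q'_{t+1}=\arg\min_Q\ \langle Q,o_t+z_t\rangle+D_\psi(Q,Q_t').$$

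*Then every distribution $U$ satisfies*

$$\sum_t\langle Q_t-U,o_t+z_t\rangle\le D_\psi(U,Q_1')+\sum_t\sup_{Q>0}\big[\langle Q_t-Q,z_t\rangle-D_\psi(Q,Q_t)\big].$$

*We call the $t$-th supremum the stability term of round $t$.*

*Proof.* The two optimality conditions give

$$\langle Q'_{t+1}-U,o_t+z_t\rangle\le D_\psi(U,Q'_t)-D_\psi(U,Q'_{t+1})-D_\psi(Q'_{t+1},Q'_t),$$

$$\langle Q_t-Q'_{t+1},o_t\rangle\le D_\psi(Q'_{t+1},Q'_t)-D_\psi(Q'_{t+1},Q_t).$$

Add them, add $\langle Q_t-Q'_{t+1},z_t\rangle$ to both sides, and telescope. ∎

**Lemma H.2.** *Let $v,v',\eta>0$.*

*(a) If $\eta z\ge-1$, then $(v-v')z-\eta^{-1}\big(v'\ln(v'/v)-v'+v\big)\le\eta vz^2$.*

*(b) If $|vz|\le1$, then $(v-v')z-2\big(v'/v-1-\ln(v'/v)\big)\le v^2z^2$.*

*Proof.* The maxima over $v'$ are $\eta^{-1}v(\exp(-\eta z)-1+\eta z)$ and $vz-2\ln(1+vz/2)$. Use $\exp(-y)\le1-y+y^2$ for $y\ge-1$, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

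**Lemma H.3.** *For all $V\ge0$:*

*(a) $\min_{\sigma\in\mathcal S}\{\sigma^2G^2/B+\Gamma_\sigma(V)\}\le5\bar F_B(V)$.*

*(b) $\bar F_B(514V+v/T)\le514\bar F_B(V)+\sqrt v$ for all $v\ge0$.*

*Proof.* (a) The choice $\sigma=1$ gives $G^2/B$, and $\sigma=s_0$ gives at most $4B+2\sqrt{VT}$. For $V>0$ put $\sigma_*=(VB/G^2)^{1/3}$, so that

$$\sigma_*^2G^2/B=V/\sigma_*=(V^2G^2/B)^{1/3}.$$

If $\sigma_*>1$, this exceeds $G^2/B$ and we are done. Otherwise take the smallest $\sigma\in\mathcal S$ with $\sigma\ge\sigma_*$. It is at most $\max\{s_0,2\sigma_*\}$, and gives at most $4B+5(V^2G^2/B)^{1/3}$.

(b) The function $\bar F_B-B$ is concave and vanishes at $0$, so it is subadditive. Its value at $v/T$ is at most $\sqrt v$. ∎
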